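# What Optimal Transport on the Roto-translation Group Measures in an Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two images can be compared by lifting them to the roto-translation group SE(2) and solving an optimal transport problem there with an anisotropic left-invariant metric. We determine which distance this induces on the images. For $1<p<\infty$ and periodic images whose lifts are bounded above and below, the lifted $p$-Wasserstein distance is equivalent to an explicit directional square function, uniformly in the anisotropy. In the sub-Riemannian limit this is a curvelet norm, that of the Hardy space for Fourier integral operators $\mathcal H^{-3/4,p}_{FIO}$. We deduce the sharp Hölder exponent relating lifted and planar transport, which changes form at $p=3/2$ and at $p=2$. We also deduce that wave propagation is Lipschitz for the sub-Riemannian lifted distance, which for the planar distance is true only when $p=2$. The same construction identifies the exact range in a velocity averaging lemma: the orientation averages of horizontal Sobolev functions on SE(2) are precisely the elements of $\mathcal H^{3/4,p}_{FIO}(\mathbb R^2)$.

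## 1 Introduction

### 1.1 Lifting Images to the Roto-translation Group

An orientation score represents an image as a function of position and orientation [8]. Bon, Pai, Bellaard, Mula and Duits [2] apply optimal transport to such functions; a related cortical model appears in [9]. In their metric on SE(2), moving sideways costs $\zeta$ times as much as moving forward, and in their experiments this anisotropy makes mass follow contours. Their theorems concern symmetries, translations and distance approximations on the group. The procedure also defines a distance $\mathcal D_{p,\zeta}$ between the images themselves, which raises a question.

> *What does the lifted distance measure in an image, and how does the answer depend on the anisotropy and on the lift?*

For the lift that spreads mass uniformly over orientations, comparing ground metrics gives
$$W_p\le \mathcal D_{p,\zeta}\le \min\big(\zeta W_p,\;C\,W_p^{1/2}\big),\tag{1.1}$$
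where $W_p$ is the planar Wasserstein distance. This does not say which differences between images become expensive.

A heuristic computation suggests the answer for $\zeta=\infty$. A ripple of frequency $\lambda$ can be flattened cheaply by forward motion, except at orientations within an angle $\lambda^{-1/2}$ of its crests. Mass at those orientations must travel a distance $\lambda^{-1/2}$. The quadratic cost is therefore $\lambda^{-3/2}$, against $\lambda^{-2}$ in the plane. Angular resolution $\lambda^{-1/2}$ at frequency $\lambda$ is the scaling of curvelets [4]. It comes from the transport problem, since the lift has the same angular resolution at all frequencies.

### 1.2 Transport Distances and Function Spaces

In Euclidean space, $W_p$ is comparable to a Sobolev norm of order $-1$ on densities bounded above and below [16, 17, 20]. Wavelet estimates for it appear in [18, 24]. For transport on lifted data, the closest result we know is due to Cristinelli, Pai, Brune and Iglesias [6]. They lift signals to the Heisenberg group and prove a one-sided estimate, namely that synthesis is Lipschitz from $W_1$ to $L^2$.

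The Hardy spaces for Fourier integral operators were introduced by Smith [25] and by Hassell, Portal and Rozendaal [14], building on [23]. Unlike $L^p$, they are preserved by wave propagation. Their original definition combines parabolically scaled wave packets with the sub-Riemannian balls of position-orientation space. We use the characterization of Rozendaal [21].

The dual of our problem belongs to kinetic theory. Averaging lemmas [7, 10] bound $\int U\,d\theta$ in terms of $U$ and its derivative in the direction $\theta$. Versions with regularity in $\theta$ are proved in [1, 3, 15]. With one such derivative they give the Sobolev exponent $3/4$ in $L^2$, and smaller Sobolev or Besov exponents in $L^p$ for $p<2$. These results are embeddings. To our knowledge the set of averages has not been identified for $p\neq2$.

### 1.3 Contributions

1. **The lifted distance.** We determine $\mathcal D_{p,\zeta}$ up to constants independent of $\zeta\in[1,\infty]$, for $1<p<\infty$ and lifts bounded above and below (Theorem 4.2). The answer is the same for all smooth cake-wavelets. For $p=1$ we give a scale-by-scale version without density bounds (Theorem 4.3).

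2. **Sharp comparison with planar transport.** On the same class, the exponent $1/2$ in (1.1) improves to
$$\kappa(p)=\min\Big\{\frac{2p}{2p+1},\ \frac34,\ \frac{p+1}{2p}\Big\},$$
and this is optimal (Theorem 5.1).

3. **Wave propagation.** On images of bandwidth $N$, the wave propagator has Lipschitz constant of exact order $\max(1,N/\zeta^2)^{|1/2-1/p|}$ for $\mathcal D_{p,\zeta}$ (Theorem 5.2).

4. **An exact averaging lemma.** Averaging over orientations maps the horizontal Sobolev space of SE(2) onto $\mathcal H^{3/4,p}_{FIO}(\mathbb R^2)$ (Theorem 3.4). This describes the latter space by two first-order derivatives, with no Fourier transform.

### 1.4 Structure of the Article

Section 2 introduces the distances, lifts and norms. Section 3 contains the linear theory and the averaging theorem. Section 4 treats the transport distance, and Section 5 gives the two applications. Appendix A proves a pointwise inequality uniformly in $\zeta$.

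## 2 Background: Lifted Transport and Directional Norms

### 2.1 The Group and Its Distances

Let $X$ be the torus $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$ or the plane $\mathbb R^2$, and let $M=X\times S^1$. Thus $M$ is SE(2) or its quotient by a lattice of translations. Both $\mathbb T^2$ and $S^1$ carry their uniform probability measures. All transport problems are posed with $X=\mathbb T^2$.

Put $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=(-\sin\theta,\cos\theta)$. The left-invariant fields
$$\mathcal A_1=e_\theta\cdot\nabla_x,\qquad \mathcal A_2=n_\theta\cdot\nabla_x,\qquad \mathcal A_3=\partial_\theta$$
preserve volume. For $\zeta\in[1,\infty]$ write
$$\nabla_\zeta U=(\mathcal A_1U,\ \zeta^{-1}\mathcal A_2U,\ \mathcal A_3U),\qquad \operatorname{div}_\zeta v=\mathcal A_1v_1+\zeta^{-1}\mathcal A_2v_2+\mathcal A_3v_3 .$$
A curve with velocity $w_1\mathcal A_1+\zeta^{-1}w_2\mathcal A_2+w_3\mathcal A_3$ has length $\int|w|\,dt$. The resulting distance $d_\zeta$ is that of [2] with weights $(1,\zeta,1)$, and $d_\infty$ is sub-Riemannian.

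Throughout, $q$ is the exponent conjugate to $p$. Constants in $\lesssim$ and $\approx$ may depend on $p$, on the fixed cutoffs, and on the wavelet $h$ and the bound $\Lambda$ introduced below. They never depend on $\zeta$ or on a frequency.

### 2.2 Lifting and Projecting

A *symbol* is a function $a(\rho,\alpha)$ on $(0,\infty)\times S^1$. Let $a_\theta(D)$ be the Fourier multiplier $\xi\mapsto a(|\xi|,\theta-\arg\xi)$ on $X$. The associated orientation score transform and its adjoint are
$$\mathcal W_au(\cdot,\theta)=a_\theta(D)u,\qquad \mathcal W_a^*G=\int\bar a_\theta(D)G(\cdot,\theta)\,d\theta .$$
The composition $\mathcal W_a^*\mathcal W_b$ is the radial multiplier $\int\bar ab\,d\alpha$. Since $\xi\cdot e_\theta=\rho\cos\alpha$ and $\xi\cdot n_\theta=-\rho\sin\alpha$,
$$\mathcal A_1\mathcal W_a=\mathcal W_{i\rho a\cos\alpha},\qquad \mathcal A_2\mathcal W_a=\mathcal W_{-i\rho a\sin\alpha},\qquad \mathcal A_3\mathcal W_a=\mathcal W_{\partial_\alpha a}.\tag{2.1}$$

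We lift with a smooth, real, $\pi$-periodic symbol $h=h(\alpha)$ satisfying
$$\int h\,d\alpha=1,\qquad h(\pi/2)\ne0,$$
and we let $\mathcal W_h$ fix constants. A bump around $\pi/2$ gives a cake-wavelet without the Nyquist cutoff, and $h\equiv1$ gives the uniform lift. The projection $PU=\int U\,d\theta$ satisfies $P\mathcal W_h=\mathrm{Id}$.

An *image* is a probability measure $f$ on $\mathbb T^2$ with $\mathcal W_hf\ge0$. For $h\equiv1$ every probability measure qualifies. The *lifted distance*
$$\mathcal D_{p,\zeta}(f_0,f_1)=W_p^{d_\zeta}(\mathcal W_hf_0,\mathcal W_hf_1)$$
is the $p$-Wasserstein distance of the lifts in $(M,d_\zeta)$. For $\Lambda>1$, call $f$ *$\Lambda$-bounded* if $\Lambda^{-1}\le\mathcal W_hf\le\Lambda$. Any function with a bounded, possibly signed, score becomes such an image after adding a constant grey level and normalizing.

### 2.3 Windows and the Directional Norm

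Fix a smooth even function $\phi:\mathbb R\to[0,1]$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\beta(s)=\phi(s)-\phi(2s)$ and $\Delta_j=\beta(2^{-j}|D|)$. For $j\ge0$ define an angle and a length by
$$\delta_j=\max(2^{-j/2},\zeta^{-1}),\qquad r_j=(2^j\delta_j)^{-1}.$$
Note that $r_j\le\delta_j\le 1$ and $\zeta\delta_j\ge1$.

**Definition 2.1.** A *$(\lambda,\delta)$-window* is a smooth symbol $c$ supported in $\{\lambda/4\le\rho\le4\lambda,\ |\cos\alpha|\le C\delta\}$ with $|\partial_\rho^k\partial_\alpha^lc|\le C_{kl}\lambda^{-k}\delta^{-l}$ for all $k,l$. In a family of windows the constants are understood to be uniform. A *frame* is a sequence $(c_j)_{j\ge0}$ of $(2^j,\delta_j)$-windows such that
$$\nu(\rho):=\sum_j\delta_j^{-1}\int|c_j(\rho,\alpha)|^2d\alpha\ \ge\ \nu_0>0\qquad(\rho\ge1).$$
Its *directional norm* is
$$\mathcal N_{p,\zeta}(u)=\Big\|\Big(\sum_{j\ge0}|r_j\mathcal W_{c_j}u|^2\Big)^{1/2}\Big\|_{L^p(M)}=\|(r_j\mathcal W_{c_j}u)_j\|_{L^p(\ell^2)}.$$

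The *standard frame* is $c_j=\beta(2^{-j}\rho)\,\phi(\cos\alpha/\delta_j)$. For any frame put $\tilde c_j=\tau(\nu)c_j$, where $\tau$ is real and smooth with $\tau(s)=1/s$ for $s\ge\nu_0$. These are again windows, and for $u$ with spectrum in $|\xi|\ge1$,
$$u=\sum_j\delta_j^{-1}\mathcal W_{\tilde c_j}^*\mathcal W_{c_j}u.\tag{2.2}$$

We use two classical tools for $1<p<\infty$; see [11].

- **Littlewood–Paley.** If $F_j$ has spectrum in $2^{j-2}\le|\xi|\le2^{j+2}$, then $\|\sum F_j\|_{L^p(X)}\lesssim\|(F_j)\|_{L^p(\ell^2)}$. If $u$ has spectrum in $|\xi|\ge1$, then $\|u\|_p\approx\|(\Delta_ju)\|_{L^p(\ell^2)}$.
- **Fefferman–Stein.** The one-dimensional Hardy–Littlewood maximal operator $\mathcal M_i$ along the flow of $\mathcal A_i$ is bounded on $L^p(M;\ell^2)$. This is the inequality on $\mathbb R$, transferred to a measure-preserving flow.

**Lemma 2.2.** If $c$ is a $(\lambda,\delta)$-window with $\delta\le1$, then $c_\theta(D)$ is convolution with a kernel on $\mathbb R^2$ bounded by a constant times
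$$\lambda^2\delta\,(1+\lambda\delta|y\cdot e_\theta|)^{-2}(1+\lambda|y\cdot n_\theta|)^{-2}.$$
Hence $c_\theta(D)$ is uniformly bounded on $L^s(X)$ for $1\le s\le\infty$, and $|c_\theta(D)G(\cdot,\theta)|\lesssim\mathcal M_1\mathcal M_2G(\cdot,\theta)$.

*Proof.* In the coordinates $\eta_1=\xi\cdot e_\theta$ and $\eta_2=\xi\cdot n_\theta$,
$$\partial_{\eta_1}=\cos\alpha\,\partial_\rho-\rho^{-1}\sin\alpha\,\partial_\alpha,\qquad\partial_{\eta_2}=-\sin\alpha\,\partial_\rho-\rho^{-1}\cos\alpha\,\partial_\alpha .$$
Since $|\cos\alpha|\lesssim\delta$ on the support, $\lambda\delta\,\partial_{\eta_1}$ and $\lambda\,\partial_{\eta_2}$ map windows to windows. The support has area $O(\lambda^2\delta)$. Integrating by parts up to twice in each variable gives the kernel bound, and the rest follows from it. ∎

### 2.4 Hardy Spaces for Fourier Integral Operators

Rozendaal [21, Section 3.1] constructs multipliers $\varphi_\omega$, $\omega\in S^1$, with the following properties in our coordinates. The function $\varphi_{n_\theta}(\xi)$ is a symbol $\varphi(\rho,\alpha)$. It vanishes unless $\rho\ge1/8$ and $|\cos\alpha|\le2\rho^{-1/2}$. It satisfies $|\partial_\rho^k\partial_\alpha^l\varphi|\lesssim\rho^{1/4-k+l/2}$, and $\int\varphi^2d\alpha\approx1$ for $\rho\ge1/2$.

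Write $\langle\rho\rangle=(1+\rho^2)^{1/2}$ and let $1<p<\infty$. By [21, Theorem 1.1], the space $\mathcal H^{s,p}_{FIO}(\mathbb R^2)=\langle D\rangle^{-s}\mathcal H^p_{FIO}(\mathbb R^2)$ consists of the tempered distributions $u$ for which
$$\|\phi(|D|/2)\langle D\rangle^su\|_{L^p(X)}+\|\mathcal W_\varphi\langle D\rangle^su\|_{L^p(M)}$$
is finite, and this expression is an equivalent norm. For mean-zero functions on $\mathbb T^2$ we take the second term as the norm of $\mathcal H^{s,p}_{FIO}(\mathbb T^2)$.

For $\zeta=\infty$ the symbols $c_j=2^{-j(s+1/4)}\beta(2^{-j}\rho)\langle\rho\rangle^s\varphi$ form a frame. Littlewood–Paley theory at each fixed $\theta$ gives
$$\|\mathcal W_\varphi\langle D\rangle^su\|_{p}\approx\|(2^{j(s+1/4)}\mathcal W_{c_j}u)_j\|_{L^p(\ell^2)}\tag{2.3}$$
for $u$ with spectrum in $|\xi|\ge1$. At $s=-3/4$ the weight is $2^{-j/2}=r_j$, so the right side is $\mathcal N_{p,\infty}(u)$.

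## 3 Fluxes, Potentials and Orientation Averages

In this section $X$ is either $\mathbb T^2$ or $\mathbb R^2$. The sequences $G=(G_j)$ have finitely many nonzero terms, and the $c_j$ are arbitrary $(2^j,\delta_j)$-windows.

### 3.1 Summing the Angular Tails

Inverting $\mathcal A_1$ produces a factor $1/\cos\alpha$, whose integral diverges logarithmically. The next lemma shows that this causes no loss for $1<p<\infty$. Call $a=a(\alpha)$ a *$\delta$-profile* if
$$|a^{(l)}(\alpha)|\le C_l\,\delta^{-l}\,\frac{\delta}{\delta+|\cos\alpha|}\qquad(l\ge0).$$

**Lemma 3.1.** Let $a_j$ be $\delta_j$-profiles with uniform constants, and put $T_j=\delta_j^{-1}\mathcal W_{a_j}\mathcal W_{c_j}^*$. For $1<p<\infty$,
$$\Big\|\sum_jT_jG_j\Big\|_p\lesssim\|G\|_{L^p(\ell^2)}.$$
On $L^1$ and on $L^\infty$, $T_j$ has norm $O(\log(2/\delta_j))$. This improves to $O(1)$ if $a_j$ is supported in $|\cos\alpha|\le2\delta_j$.

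*Proof.* Let $\phi_0=\phi$ and $\phi_k=\beta(2^{-k}\cdot)$ for $k\ge1$. Then
$$a_j=\sum_{k\ge0}2^{-k}a_{jk},\qquad a_{jk}=2^ka_j\,\phi_k(\cos\alpha/\delta_j).$$
The function $a_{jk}$ is supported in $|\cos\alpha|\le2^{k+1}\delta_j$, and $|a_{jk}^{(l)}|\lesssim\delta_j^{-l}$. Define $T_{jk}$ with $a_{jk}$ in place of $a_j$, so that
$$T_{jk}G_j(\cdot,\theta)=\delta_j^{-1}\int b^{\theta-\omega}_\omega(D)\,G_j(\cdot,\omega)\,d\omega,\qquad b^{\sigma}(\rho,\alpha)=a_{jk}(\alpha+\sigma)\,\bar c_j(\rho,\alpha).$$

Each $b^\sigma$ is a $(2^j,\delta_j)$-window, uniformly in $k$ and $\sigma$. It vanishes unless $|\sin\sigma|\lesssim2^k\delta_j$, because $|\sin\sigma|\le|\cos(\alpha+\sigma)|+|\cos\alpha|$. By Lemma 2.2, $T_{jk}$ therefore has norm $O(2^k)$ on $L^1$ and $L^\infty$. Only $O(\log(2/\delta_j))$ values of $k$ occur, and only $O(1)$ under the support assumption. This proves the endpoint statements.

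Lemma 2.2 also gives
$$|T_{jk}G_j(x,\theta)|\lesssim2^k\sum_{\theta'\in\{\theta,\theta+\pi\}}\mathcal M_3\mathcal M_1\mathcal M_2G_j(x,\theta').$$
So the diagonal operator $(T_{jk})_j$ has norm $O(2^k)$ on $L^s(\ell^2)$ for every $1<s<\infty$.

On $L^2(\ell^2)$ the norm is smaller. At a fixed frequency $\xi$, $T_{jk}$ is an operator of rank at most one on $L^2(S^1)$, with norm
$$\delta_j^{-1}\|a_{jk}\|_{L^2(S^1)}\|c_j(|\xi|,\cdot)\|_{L^2(S^1)}\lesssim2^{k/2}.$$
For $p\ne2$, choose $s$ with $p$ strictly between $2$ and $s$, and interpolate. In every case $(T_{jk})_j$ has norm $O(2^{\gamma k})$ on $L^p(\ell^2)$ for some $\gamma=\gamma(p)<1$.

Summing against $2^{-k}$ gives $\|(T_jG_j)\|_{L^p(\ell^2)}\lesssim\|G\|_{L^p(\ell^2)}$. The Littlewood–Paley inequality at each fixed $\theta$ completes the proof. ∎

### 3.2 Two Constructions

The first construction produces a flux and will bound transport costs from above. The second produces a potential and will bound them from below.

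**Proposition 3.2.** Let $1<p<\infty$ and $u=\sum_j2^j\mathcal W_{c_j}^*G_j$. There is a vector field $v$, linear in $G$, with
$$\operatorname{div}_\zeta v=\mathcal W_hu,\qquad\|v\|_p\lesssim\|G\|_{L^p(\ell^2)},\qquad \|v\|_1\lesssim\sum_j\log(2/\delta_j)\|G_j\|_1 .$$

*Proof.* Fix $j$ and write $\delta=\delta_j$, $r=r_j$. We first find $\delta$-profiles $a_1,a_2,a_3$ with
$$\frac{\cos\alpha}{\delta}\,a_1-\frac{\sin\alpha}{\zeta\delta}\,a_2+r\,a_3'=h.\tag{3.1}$$

*Case $\delta=1/\zeta$.* Let $Q=\cos^2\alpha+\delta^2\sin^2\alpha$ and take
$$a_1=\frac{\delta h\cos\alpha}{Q},\qquad a_2=-\frac{\delta^2h\sin\alpha}{Q},\qquad a_3=0 .$$
These solve (3.1). They are profiles because $Q\approx(\delta+|\cos\alpha|)^2$ and $|Q^{(l)}|\lesssim\delta^{-l}Q$.

*Case $\delta=2^{-j/2}$.* Here $r=\delta$. With $\chi=\phi(\cos\alpha/\delta)$, take $a_2=0$ and
$$a_1=\delta\Big[\frac{h(1-\chi)}{\cos\alpha}+h\chi\cos\alpha+(h\chi\sin\alpha)'\Big],\qquad a_3=-\frac{h\chi\sin\alpha\cos\alpha}{\delta}.$$
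The first term of $a_1$ is supported in $|\cos\alpha|\ge\delta$. The other terms and $a_3$ are bounded and supported in $|\cos\alpha|\le2\delta$. Each derivative costs at most a factor $O(1/\delta)$, so all are profiles. In (3.1) the terms containing $(h\chi\sin\alpha)'$ cancel, leaving
$$h(1-\chi)+h\chi\cos^2\alpha+h\chi\sin^2\alpha=h.$$

Denote the profiles at scale $j$ by $a_{m,j}$, and set
$$v_m=\sum_j\delta_j^{-1}\mathcal W_{a_{m,j}}\frac{2^j}{i|D|}\mathcal W_{c_j}^*G_j\quad(m=1,2),\qquad v_3=\sum_j\delta_j^{-1}\mathcal W_{a_{3,j}}\mathcal W_{c_j}^*G_j .$$
Since $\delta_j^{-1}=2^jr_j$, equations (2.1) and (3.1) give $\operatorname{div}_\zeta v=\mathcal W_hu$. Multiplying $c_j$ by $2^j/\rho$ yields another window, so Lemma 3.1 gives both estimates. ∎

**Proposition 3.3.** Let $1<p<\infty$. There is a function $U$, linear in $G$, with
$$\mathcal W_h^*U=\sum_jr_j\mathcal W_{c_j}^*G_j,\qquad\|U\|_p+\|\nabla_\zeta U\|_p\lesssim\|G\|_{L^p(\ell^2)},\qquad\|\nabla_\zeta U\|_\infty\lesssim\sum_j\|G_j\|_\infty .$$

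*Proof.* Since $h(\pi/2)\neq0$, the numbers $z_j=\delta_j^{-1}\int h^2\phi(\cos\alpha/\delta_j)\,d\alpha$ satisfy $z_j\approx1$. Put
$$a_j=z_j^{-1}h\,\phi(\cos\alpha/\delta_j),\qquad U=\sum_jr_j\delta_j^{-1}\mathcal W_{a_j}\mathcal W_{c_j}^*G_j .$$
The identity follows from $\delta_j^{-1}\int ha_j\,d\alpha=1$.

By (2.1), $U$ and the three components of $\nabla_\zeta U$ have the form treated in Lemma 3.1, with $a_j$ replaced by
$$r_ja_j,\qquad \frac{i\cos\alpha}{\delta_j}a_j,\qquad-\frac{i\sin\alpha}{\zeta\delta_j}a_j,\qquad r_ja_j' .$$
In the second and third cases $c_j$ is also multiplied by $2^{-j}\rho$. All four functions are supported in $|\cos\alpha|\le2\delta_j$. They are $\delta_j$-profiles because $\zeta\delta_j\ge1$ and $r_j\le\delta_j\le1$. ∎

### 3.3 The Range of the Projection

Let $S^{1,p}$ be the space of $U\in L^p(\mathrm{SE}(2))$ whose distributional derivatives $e_\theta\cdot\nabla_xU$ and $\partial_\theta U$ lie in $L^p$.

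**Theorem 3.4.** For $1<p<\infty$, the projection $P$ maps $S^{1,p}$ boundedly onto $\mathcal H^{3/4,p}_{FIO}(\mathbb R^2)$ and has a bounded linear right inverse. In particular,
$$\|u\|_{\mathcal H^{3/4,p}_{FIO}}\approx\inf\Big\{\|U\|_p+\|e_\theta\cdot\nabla_xU\|_p+\|\partial_\theta U\|_p\ :\ \int U\,d\theta=u\Big\}.$$

*Proof.* Take $X=\mathbb R^2$, $\zeta=\infty$ and $h\equiv1$, so that $\mathcal W_h^*=P$. The multiplier $\phi(|D|/4)$ is bounded on both spaces and commutes with $P$. For $u$ with spectrum in $|\xi|\le8$, the norms of $u$ in $L^p$ and in $\mathcal H^{3/4,p}_{FIO}$ are equivalent to the $S^{1,p}$ norm of its uniform lift. So it suffices to treat functions with spectrum in $|\xi|\ge4$. For these, (2.3) provides a frame with
$$\|u\|_{\mathcal H^{3/4,p}_{FIO}}\approx\|(2^j\mathcal W_{c_j}u)\|_{L^p(\ell^2)}.$$

Let $U\in S^{1,p}$ and $G_j\in C_c^\infty(M)$. The field $v$ of Proposition 3.2 is smooth and decays rapidly with all derivatives. Hence
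$$\Big|\sum_j\langle2^j\mathcal W_{c_j}PU,G_j\rangle\Big|=|\langle U,\operatorname{div}_\infty v\rangle|=|\langle\nabla_\infty U,v\rangle|\lesssim\|\nabla_\infty U\|_p\|G\|_{L^q(\ell^2)}.$$
By duality, $P$ is bounded.

Conversely, given $u$, apply Proposition 3.3 with the windows $\tilde c_j$ and with $G_j=2^j\mathcal W_{c_j}u$. It extends to this infinite sequence by density. Since $2^jr_j=\delta_j^{-1}$, formula (2.2) gives $PU=u$. ∎

## 4 The Lifted Wasserstein Distance

From now on $X=\mathbb T^2$.

### 4.1 From Fluxes and Potentials to Transport

The next lemma adapts known arguments. Part (a) is the interpolation used in [16, 20]. Part (b) replaces the displacement convexity used in [17] by a pointwise Sobolev inequality, so it needs no curvature bound.

**Lemma 4.1.** Let $\mu_0,\mu_1$ be probability densities on $M$.

(a) Let $1\le p<\infty$. If the densities are smooth and positive, $\mu_0\ge\Lambda^{-1}$, and $\mu_0-\mu_1=\operatorname{div}_\zeta v$ with $v$ smooth, then $W_p^{d_\zeta}(\mu_0,\mu_1)\le p\Lambda^{1-1/p}\|v\|_p$.

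(b) Let $1<p<\infty$. If $\mu_0,\mu_1\le\Lambda$ and $U$ is smooth, then $|\langle\mu_0-\mu_1,U\rangle|\lesssim W_p^{d_\zeta}(\mu_0,\mu_1)\,\|\nabla_\zeta U\|_q$.

*Proof.* (a) We may replace $v$ by its real part. The densities $\mu_t=(1-t)^p\mu_0+(1-(1-t)^p)\mu_1$ solve
$$\partial_t\mu_t+\operatorname{div}_\zeta(\mu_tw_t)=0,\qquad w_t=p(1-t)^{p-1}v/\mu_t .$$
The flow of this field carries $\mu_0$ to $\mu_1$. Since $\mu_t\ge(1-t)^p/\Lambda$, its cost is at most
$$\int_0^1\!\!\int|w_t|^p\mu_t\,dt\le p^p\Lambda^{p-1}\|v\|_p^p.$$

(b) Lemma A.1 provides $H$ with $\|H\|_q\lesssim\|\nabla_\zeta U\|_q$ and $|U(g)-U(g')|\le d_\zeta(g,g')(H(g)+H(g'))$. Integrate against an optimal plan and apply Hölder's inequality, using $\|H\|_{L^q(\mu_i)}\le\Lambda^{1/q}\|H\|_q$. ∎

### 4.2 The Equivalence

**Theorem 4.2.** Let $1<p<\infty$ and $\zeta\in[1,\infty]$, and fix any frame. For all $\Lambda$-bounded images $f_0,f_1$,
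$$\mathcal D_{p,\zeta}(f_0,f_1)\approx\mathcal N_{p,\zeta}(f_0-f_1),$$
with constants independent of $\zeta$. In particular,
$$\mathcal D_{p,\infty}(f_0,f_1)\approx\|f_0-f_1\|_{\mathcal H^{-3/4,p}_{FIO}(\mathbb T^2)} .$$
The upper bound for $\mathcal D_{p,\zeta}$ requires only $\mathcal W_hf_0\ge\Lambda^{-1}$. The lower bound requires only $\mathcal W_hf_0,\mathcal W_hf_1\le\Lambda$.

*Proof.* Put $u=f_0-f_1$. Replace each $f_i$ by $(1-1/n)F_n*f_i+1/n$, where $F_n$ is the Fejér kernel. This preserves the hypotheses and makes the lifts smooth and positive. The lifts converge weakly as $n\to\infty$, so the lifted distances converge. The norms converge by Minkowski's inequality and Fatou's lemma. We may therefore assume that the $f_i$ are trigonometric polynomials with positive lifts.

*Upper bound.* By (2.2), $u=\sum_j2^j\mathcal W_{\tilde c_j}^*G_j$ with $G_j=r_j\mathcal W_{c_j}u$. Proposition 3.2 gives a smooth $v$ with $\operatorname{div}_\zeta v=\mathcal W_hu$ and $\|v\|_p\lesssim\mathcal N_{p,\zeta}(u)$. Now apply Lemma 4.1(a).

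*Lower bound.* Let $G$ be a finite sequence with $\|G\|_{L^q(\ell^2)}\le1$. The function $U$ of Proposition 3.3 is smooth, because each $\mathcal W_{c_j}^*G_j$ is a trigonometric polynomial. It satisfies $\|\nabla_\zeta U\|_q\lesssim1$. By Lemma 4.1(b),
$$\Big|\sum_j\langle r_j\mathcal W_{c_j}u,G_j\rangle\Big|=|\langle\mathcal W_hu,U\rangle|\lesssim\mathcal D_{p,\zeta}(f_0,f_1).$$
Take the supremum over $G$.

The statement for $\zeta=\infty$ follows from (2.3). ∎

**Theorem 4.3.** For arbitrary images $f_0,f_1$ and $u=f_0-f_1$,
$$\sup_j\|r_j\mathcal W_{c_j}u\|_1\lesssim\mathcal D_{1,\zeta}(f_0,f_1)\lesssim\sum_j\log(2/\delta_j)\,\|r_j\mathcal W_{c_j}u\|_1 .$$

*Proof.* For the upper bound, repeat the preceding proof with the $L^1$ estimate of Proposition 3.2. At $p=1$ the constant in Lemma 4.1(a) does not depend on $\Lambda$.

For the lower bound, take $G$ with a single nonzero term, bounded by $1$. The potential of Proposition 3.3 is then $O(1)$-Lipschitz for $d_\zeta$, so $|\langle\mathcal W_hu,U\rangle|\lesssim\mathcal D_{1,\zeta}(f_0,f_1)$. ∎

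Several remarks clarify these statements.

- **The quadratic case.** For $\Lambda$-bounded images, Plancherel's theorem gives
$$\mathcal D_{2,\zeta}(f_0,f_1)^2\approx\sum_{\xi\ne0}\min\big(|\xi|^{-3/2},\ \zeta|\xi|^{-2}\big)\,|\hat u(\xi)|^2.$$
So the factor $\zeta$ in (1.1) improves to the exact order $\sqrt\zeta$.

- **Saturation.** If $u$ has spectrum in $|\xi|\le N$ and $\zeta^2\ge2N$, then $\mathcal N_{p,\zeta}(u)=\mathcal N_{p,\infty}(u)$ for the standard frame. Raising the anisotropy further changes the distance between $\Lambda$-bounded images by a bounded factor only.

- **The density bounds cannot be dropped.** Take $h\equiv1$ and $p=2$. A Dirac mass is at finite distance from the constant image, but the norm of their difference is infinite. If $f_0,f_1$ are smooth with disjoint supports, the distance from $f_0$ to $(1-t)f_0+tf_1$ is at least $c\sqrt t$, while the norm is $O(t)$.

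- **The logarithm at $p=1$ is needed.** Take $h\equiv1$, $\zeta=\infty$, $f_0=1+\frac12\cos\lambda x_1$ and $f_1=1$, with $\lambda=2^j$ large. Then $\mathcal N_{1,\infty}(u)\approx\lambda^{-1}$. The function $\lambda^{-1}(\lambda^{-1}+\cos^2\theta)^{-1/2}\cos\lambda x_1$ is $\sqrt2$-Lipschitz for $d_\infty$. Testing with it gives $\mathcal D_{1,\infty}(f_0,f_1)\gtrsim\lambda^{-1}\log\lambda$.

- **Splitting signs.** In [2] the positive and negative parts of a score are transported separately. Suppose $u_0,u_1$ have mean zero, with scores $U_0,U_1$ bounded by $\Lambda$ and normalized by $\int U_i^\pm=1$. Applying Lemma 4.1(b) to each sign in the lower bound above gives
$$\mathcal N_{p,\zeta}(u_0-u_1)\lesssim W_p^{d_\zeta}(U_0^+,U_1^+)+W_p^{d_\zeta}(U_0^-,U_1^-).$$
We claim no converse for that procedure.

## 5 Applications

In this section we use the standard frame.

### 5.1 Sharp Comparison with Planar Transport

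**Theorem 5.1.** Let $1<p<\infty$ and
$$\kappa(p)=\begin{cases}2p/(2p+1),&1<p\le3/2,\\ 3/4,&3/2\le p\le2,\\ (p+1)/(2p),&2\le p<\infty.\end{cases}$$
All $\Lambda$-bounded images satisfy
$$W_p(f_0,f_1)\le\mathcal D_{p,\infty}(f_0,f_1)\lesssim W_p(f_0,f_1)^{\kappa(p)}.$$
For every $h$ and every $\Lambda>1$, the second inequality fails with any larger exponent.

*Proof.* The first inequality holds because $(x,\theta)\mapsto x$ is 1-Lipschitz.

Put $u=f_0-f_1$ and $\varepsilon=W_p(f_0,f_1)$. For $\zeta=1$ and $h\equiv1$ the metric is a product, and the lifted distance is $W_p$. Theorem 4.2 applies in that case, since $\Lambda^{-1}\le f_i\le\Lambda$. It gives
$$\varepsilon\approx\|(2^{-j}\Delta_ju)\|_{L^p(\ell^2)}.\tag{5.1}$$
Thus $F=\sup_j2^{-j}|\Delta_ju|$ satisfies $\|F\|_p\lesssim\varepsilon$, and $|\Delta_ju|\lesssim\min(1,2^jF)$.

Now let $\zeta=\infty$. We have $\mathcal W_{c_j}u=\mathcal W_{c}\Delta_ju$ for a $(2^j,\delta_j)$-window $c$ with a wider radial cutoff. The map $\mathcal W_c:L^s(\mathbb T^2)\to L^s(M)$ has norm $O(1)$ for $s=1,\infty$ by Lemma 2.2. For $s=2$ it has norm $O(\delta_j^{1/2})$ by Plancherel's theorem. Interpolation gives
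$$\|r_j\mathcal W_{c_j}u\|_s\lesssim2^{-\frac j2\left(1+\min(\frac1s,\,1-\frac1s)\right)}\|\Delta_ju\|_s.\tag{5.2}$$

*The case $p\ge2$.* By (5.2) with $s=p$,
$$\mathcal N_{p,\infty}(u)\lesssim\sum_j2^{-j\frac{p+1}{2p}}\min(1,2^j\varepsilon)\lesssim\varepsilon^{\frac{p+1}{2p}}.$$

*The case $3/2\le p\le2$.* Pointwise, $\sum_j2^{-3j/2}\min(1,4^jF^2)\lesssim F^{3/2}$. By (5.2) with $s=2$,
$$\mathcal N_{p,\infty}(u)\le\mathcal N_{2,\infty}(u)\lesssim\|F\|_{3/2}^{3/4}\lesssim\varepsilon^{3/4}.$$

*The case $p<3/2$.* Here $\|\Delta_ju\|_2^2\lesssim\|\Delta_ju\|_p^p\lesssim(2^j\varepsilon)^p$. Using (5.2) with $s=p$ and with $s=2$,
$$\|r_j\mathcal W_{c_j}u\|_p\lesssim\min\big(2^{j/(2p)}\varepsilon,\ 2^{-j(3-2p)/4}\varepsilon^{p/2}\big).$$
One term increases geometrically in $j$ and the other decreases geometrically. They agree when $2^j=\varepsilon^{-2p/(2p+1)}$, so the sum over $j$ is $O(\varepsilon^{2p/(2p+1)})$.

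In all three cases Theorem 4.2 gives the second inequality.

*Sharpness.* Suppose the inequality holds with exponent $b$. Since $W_p$ is bounded, we may assume $0<b\le1$. Let $\lambda=2^j$ and $\delta=\lambda^{-1/2}$. Let $u$ be real, with spectrum in $\lambda/2\le|\xi|\le2\lambda$ and $\|\mathcal W_hu\|_\infty\lesssim1$. Apply the inequality to the images $1+c_0u$ and $1$, with $c_0$ a small constant. By Theorem 4.2 and (5.1),
$$\lambda^{-1/2}\|\mathcal W_{c_j}u\|_p\lesssim(\lambda^{-1}\|u\|_p)^b.\tag{5.3}$$
For $u=\cos\lambda x_1$ we have $\|\mathcal W_{c_j}u\|_p\approx\delta^{1/p}$. Letting $\lambda\to\infty$ gives $b\le(p+1)/(2p)$, which settles $p\ge2$.

For $p\le2$ we use random dots. Let $Y\subset\mathbb T^2$ be the square grid with $(8\lambda)^2$ points, and let $\psi$ have Fourier coefficients $\lambda^{-2}\beta(|\xi|/\lambda)$. For $\delta\le m\le1$ put
$$u=\sum_{y\in Y}\epsilon_y\,\psi(\cdot-y),$$
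where the $\epsilon_y$ are independent, equal to $1$ and $-1$ with probability $m/2$ each, and $0$ otherwise. Lemma 2.2 with angular width $1$ bounds $\sum_y|\psi(x-y)|$ and $\sum_y|\mathcal W_h\psi(x-y,\theta)|$ uniformly. Hence $\|\mathcal W_hu\|_\infty\lesssim1$ and $\mathbb E\|u\|_p^p\lesssim\mathbb E\|u\|_1\lesssim m$.

For each $\theta$, the real function $k=\mathcal W_{c_j}\psi$ has $O(\lambda^2\delta)$ nonzero Fourier coefficients, each at most $\lambda^{-2}$. So $|k|\lesssim\delta$. The frequencies of $k^2$ have modulus at most $4\lambda$, so its average over any translate of the grid is its integral:
$$\sum_{y\in Y}k(x-y,\theta)^2=64\lambda^{-2}\sum_\xi\beta(|\xi|/\lambda)^4\,\phi\big(\cos(\theta-\arg\xi)/\delta\big)^2=:\sigma(\theta).$$
Here $\sigma\lesssim\delta$ and $\int\sigma\,d\theta\approx\delta$. The random field $Z=\mathcal W_{c_j}u$ therefore satisfies
$$\mathbb EZ^2=m\sigma,\qquad\mathbb EZ^4\le3m^2\sigma^2+m\sigma\|k\|_\infty^2\lesssim(m\delta)^2,$$
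where the last step uses $m\ge\delta$. Hölder's inequality between the exponents $p$, $2$ and $4$ gives $\mathbb E\|Z\|_p^p\gtrsim(m\delta)^{p/2}$.

Raise (5.3) to the power $p$, take expectations and use Jensen's inequality. The result is
$$\lambda^{-3/4}m^{1/2}\lesssim(\lambda^{-1}m^{1/p})^b.$$
The choice $m=1$ gives $b\le3/4$, and the choice $m=\lambda^{-1/2}$ gives $b\le2p/(2p+1)$. ∎

The three regimes thus have different extremal textures: sparse dots, dense noise and stripes.

### 5.2 Wave Propagation

Let $S_t=\cos(t|D|)$, so that $S_tf$ solves the wave equation with initial value $f$ and zero initial velocity. The invariance of $\mathcal H^{s,p}_{FIO}$ under $S_t$ is due to [14, 25], and the decomposition below is that of [23]. The case $\zeta=1$ corresponds to the classical loss of derivatives in $L^p$ [19]. Theorem 4.2 turns these facts into statements about transport and lets us locate the transition between them.

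**Theorem 5.2.** Let $1<p<\infty$ and $|t|\le1$. Suppose that $f_0,f_1,S_tf_0,S_tf_1$ are $\Lambda$-bounded images. Then
$$\mathcal D_{p,\infty}(S_tf_0,S_tf_1)\lesssim\mathcal D_{p,\infty}(f_0,f_1).$$
If $\zeta<\infty$ and $f_0-f_1$ has spectrum in $|\xi|\le N$, then
$$\mathcal D_{p,\zeta}(S_tf_0,S_tf_1)\lesssim\max\big(1,N/\zeta^2\big)^{|\frac12-\frac1p|}\,\mathcal D_{p,\zeta}(f_0,f_1).$$
At $t=1$ this factor is optimal up to a constant, for every $N\ge1$ and every $\zeta$.

*Proof.* By Theorem 4.2 it suffices to treat $\mathcal N_{p,\zeta}$. For optimality one applies that theorem to $1+\varepsilon u$ and $1$ with $\varepsilon$ small. The upper bound for $p=2$ is Plancherel's theorem. For $p\neq2$ we estimate $e^{it|D|}$.

Let $w_j$ be a $(2^j,\delta_j)$-window equal to $1$ on the support of $c_j$. Then
$$\mathcal W_{c_j}e^{it|D|}u(\cdot,\theta)=(e^{it\rho}w_j)_\theta(D)\,\mathcal W_{c_j}u(\cdot,\theta).$$

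*Scales $2^j\le\zeta^2$.* Let $w$ be any $(2^j,2^{-j/2})$-window. Choose a smooth partition $\chi_++\chi_-=1$ on $S^1$ with $\pm\sin\alpha\ge-1/2$ on the support of $\chi_\pm$. Then
$$e^{it\rho}w=\sum_\pm e^{\mp it\,\xi\cdot n_\theta}\,w^\pm,\qquad w^\pm=w\chi_\pm\exp\Big(\frac{it\rho\cos^2\alpha}{1\pm\sin\alpha}\Big).\tag{5.4}$$
On the support $|\cos\alpha|\lesssim2^{-j/2}$, so the phase in $w^\pm$ obeys the derivative bounds of a window. Hence $w^\pm$ are $(2^j,2^{-j/2})$-windows. Taking $w=w_j$, Lemma 2.2 gives
$$|\mathcal W_{c_j}e^{it|D|}u|(x,\theta)\lesssim\sum_\pm(\mathcal M_1\mathcal M_2\mathcal W_{c_j}u)(x\mp tn_\theta,\theta).$$
The maps $(x,\theta)\mapsto(x\mp tn_\theta,\theta)$ are right translations. They preserve volume and do not depend on $j$. By the Fefferman–Stein inequality, these scales contribute $O(\mathcal N_{p,\zeta}(u))$. This proves the first assertion.

*Scales $\zeta^2<2^j\le2N$.* Put $K_j=2^{j/2}/\zeta$. A smooth angular partition splits $w_j$ into $O(K_j)$ rotated $(2^j,2^{-j/2})$-windows. By (5.4), $(e^{it\rho}w_j)_\theta(D)$ has norm $O(K_j)$ on $L^1$ and $L^\infty$. Its norm on $L^2$ is $O(1)$, so its norm on $L^p$ is $O(K_j^{|1-2/p|})$. Summing this geometric sequence proves the second assertion.

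*Optimality.* If $N<32\zeta^2$, take $u=\cos x_1$. Otherwise choose a power of two $\lambda\in(N/8,N/4]$ and put
$$B=\{\xi\in\mathbb Z^2:|\xi_1|\le\lambda/\zeta,\ \lambda\le|\xi_2|\le2\lambda\},\qquad V=\#B\approx\lambda^2/\zeta,\qquad K=\lambda^{1/2}/\zeta.$$
If $u$ has spectrum in $B$, then $\mathcal W_{c_j}u(\cdot,\theta)$ vanishes unless $2^j\approx\lambda$ and $\theta$ lies in a set of measure $O(1/\zeta)$. It follows that
$$\mathcal N_{p,\zeta}(u)\approx\zeta^{1-1/p}\lambda^{-1}\|u\|_p .$$
The upper estimate here is Lemma 2.2. The lower one follows from (2.2), Lemma 2.2 and Hölder's inequality in $\theta$.

It remains to show that $S_1$ has norm $\gtrsim K^{|1-2/p|}$ on real $L^p$ functions with spectrum in $B$. By M. Riesz's theorem, the Fourier projection onto $B$ is bounded on $L^p$, uniformly in $B$. By duality we may therefore assume $p\ge2$. Take
$$u(x)=\sum_{\xi\in B}\cos|\xi|\;e^{ix\cdot\xi}.$$

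Van der Corput's test [12, Theorem 2.2] bounds an exponential sum of length $L$ by $O(L\lambda^{-1/2}+\lambda^{1/2})$ when the second derivative of its phase has modulus $\approx1/\lambda$. On the two rectangles defining $B$ we have $\partial_{\xi_1}^2|\xi|=\xi_2^2/|\xi|^3\approx1/\lambda$. Summing first in $\xi_1$ gives $\|u\|_\infty\lesssim\lambda^{3/2}\approx V/K$. Since $\|u\|_2\le V^{1/2}$,
$$\|u\|_p\lesssim V^{1-1/p}K^{-(1-2/p)}.$$

On $B$, increasing $|\xi_2|$ by one increases $|\xi|$ by an amount in $[2^{-1/2},1]$. Hence $\sum_B\cos^2|\xi|\gtrsim V$. Therefore
$$S_1u(x)=\sum_{\xi\in B}\cos^2|\xi|\,\cos(x\cdot\xi)\gtrsim V\qquad\text{for }|x_1|\le\frac{\zeta}{2\lambda},\ \ |x_2|\le\frac1{4\lambda}.$$
This set has measure $\approx1/V$, so $\|S_1u\|_p\gtrsim V^{1-1/p}$, as required. ∎

## 6 Conclusion

1. Between $\Lambda$-bounded images, lifted transport measures a directional norm of their difference. It has curvelet scaling below frequency $\zeta^2$ and fixed angular resolution $1/\zeta$ above it.
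2. This description gives the sharp comparison with planar transport and the sharp stability constant for waves. For $p\ne2$, that constant stays bounded exactly when $\zeta\gtrsim\sqrt N$.
3. The dual construction realizes $\mathcal H^{3/4,p}_{FIO}(\mathbb R^2)$ as the space of orientation averages of horizontal Sobolev functions.

The results concern the exact distance without entropic regularization, and they do not describe the barycenters computed in [2]. We leave open an exact description at $p=1$ and the corresponding question on SE(3).

## References

[1] D. Arsénio and N. Masmoudi, *A new approach to velocity averaging lemmas in Besov spaces*, J. Math. Pures Appl. 101 (2014).

[2] D. Bon, G. Pai, G. Bellaard, O. Mula and R. Duits, *Optimal transport on the Lie group of roto-translations*, arXiv:2402.15322.

[3] F. Bouchut, *Hypoelliptic regularity in kinetic equations*, J. Math. Pures Appl. 81 (2002).

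[4] E. Candès and L. Demanet, *The curvelet representation of wave propagators is optimally sparse*, Comm. Pure Appl. Math. 58 (2005).

[5] L. Capogna, G. Citti and G. Rea, *A subelliptic analogue of Aronson–Serrin's Harnack inequality*, Math. Ann. 357 (2013).

[6] G. Cristinelli, G. Pai, C. Brune and J. A. Iglesias, *Phase-equivariant signal analysis via optimal transport in the Heisenberg group*, arXiv:2611.36288.

[7] R. DiPerna, P.-L. Lions and Y. Meyer, *$L^p$ regularity of velocity averages*, Ann. Inst. H. Poincaré Anal. Non Linéaire 8 (1991).

[8] R. Duits, M. Felsberg, G. Granlund and B. ter Haar Romeny, *Image analysis and reconstruction using a wavelet transform constructed from a reducible representation of the Euclidean motion group*, Int. J. Comput. Vis. 72 (2007).

[9] M. Galeotti, G. Citti and A. Sarti, *Cortically based optimal transport*, J. Math. Imaging Vision 64 (2022).

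[10] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal. 76 (1988).

[11] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, 2014.

[12] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge Univ. Press, 1991.

[13] P. Hajłasz and P. Koskela, *Sobolev met Poincaré*, Mem. Amer. Math. Soc. 145 (2000).

[14] A. Hassell, P. Portal and J. Rozendaal, *Off-singularity bounds and Hardy spaces for Fourier integral operators*, Trans. Amer. Math. Soc. 373 (2020).

[15] P.-E. Jabin and L. Vega, *A real space method for averaging lemmas*, J. Math. Pures Appl. 83 (2004).

[16] M. Ledoux, *On optimal matching of Gaussian samples*, Zap. Nauchn. Sem. POMI 457 (2017).

[17] G. Loeper, *Uniqueness of the solution to the Vlasov–Poisson system with bounded density*, J. Math. Pures Appl. 86 (2006).

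[18] J. Niles-Weed and Q. Berthet, *Minimax estimation of smooth densities in Wasserstein distance*, Ann. Statist. 50 (2022).

[19] J. C. Peral, *$L^p$ estimates for the wave equation*, J. Funct. Anal. 36 (1980).

[20] R. Peyre, *Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance*, ESAIM Control Optim. Calc. Var. 24 (2018).

[21] J. Rozendaal, *Characterizations of Hardy spaces for Fourier integral operators*, Rev. Mat. Iberoam. 37 (2021); arXiv:1907.02680.

[22] L. Saloff-Coste, *Aspects of Sobolev-Type Inequalities*, Cambridge Univ. Press, 2002.

[23] A. Seeger, C. D. Sogge and E. M. Stein, *Regularity properties of Fourier integral operators*, Ann. of Math. 134 (1991).

[24] S. Shirdhonkar and D. W. Jacobs, *Approximate earth mover's distance in linear time*, Proc. CVPR, 2008.

[25] H. F. Smith, *A Hardy space for Fourier integral operators*, J. Geom. Anal. 8 (1998).

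## Appendix A. A Pointwise Inequality Uniform in the Anisotropy

The proof below combines Varopoulos's argument for the Poincaré inequality on groups (see [22]) with the usual telescoping argument [13]. Uniform doubling for Riemannian approximations is known in general [5]. We give the details for SE(2).

**Lemma A.1.** Let $1<q<\infty$ and let $U$ be smooth on $M=\mathbb T^2\times S^1$. There is $H\ge0$ with $\|H\|_q\lesssim\|\nabla_\zeta U\|_q$ and
$$|U(g)-U(g')|\le d_\zeta(g,g')\big(H(g)+H(g')\big)\qquad(g,g'\in M).$$

*Proof.* Regard $U$ as a periodic function on SE(2). Let $R$ be the diameter of $(M,d_\infty)$, which bounds the diameter of every $(M,d_\zeta)$. Let $B_r$ be the open $d_\zeta$-ball of radius $r$ about the identity $e$.

*Volume of balls.* A curve from $e$ of length less than $r$ stays in the box $|x_1|,|\theta|\le r$, $|x_2|\le r^2+r/\zeta$.

Conversely, turn by $s$, drive $\pm s$, turn back, and drive $\mp s\cos s$. This reaches $(0,\pm s\sin s,0)$ with length at most $4s$. So for $|x_2|\le1$,
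$$d_\zeta\big(e,(x_1,x_2,\theta)\big)\le|x_1|+|\theta|+\min\big(\zeta|x_2|,\ C|x_2|^{1/2}\big).$$
Thus $|B_r|\approx r^2(r^2+r/\zeta)$ for $r\le20R$. In this range the measure is doubling, uniformly in $\zeta$.

Define
$$H_0(g)=\sup_{r\le4R}\frac1{|B_r|}\int_{gB_r}|\nabla_\zeta U|.$$
The Hardy–Littlewood theorem for doubling measures, applied on a bounded number of periods, gives $\|H_0\|_{L^q(M)}\lesssim\|\nabla_\zeta U\|_{L^q(M)}$.

*Comparison of averages.* Let $U_r(g)$ be the mean of $U$ on $gB_r$. Suppose $d_\zeta(g,g')\le r\le R$ and $r/2\le r'\le r$. Then
$$|U_r(g)-U_{r'}(g')|\le\frac1{|B_r||B_{r/2}|}\int_{B_{3r}}\int_{gB_r}|U(k)-U(kb)|\,dk\,db .$$
Join $e$ to $b$ by a unit-speed curve $\gamma$ of length less than $3r$, and bound $|U(k)-U(kb)|$ by $\int|\nabla_\zeta U|(k\gamma(t))\,dt$. Haar measure on SE(2) is right-invariant, so the inner integral is at most $3r\int_{gB_{4r}}|\nabla_\zeta U|$. By doubling,
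$$|U_r(g)-U_{r'}(g')|\lesssim rH_0(g).\tag{A.1}$$

*Telescoping.* Taking $g'=g$ in (A.1) and summing over the radii $2^{-n}r$ gives $|U(g)-U_r(g)|\lesssim rH_0(g)$.

Given two distinct points of $M$, choose lifts $g,g'$ that realize their distance $r$. Apply the last estimate at $g$ and at $g'$, and apply (A.1) with $r'=r$. The lemma follows with $H=CH_0$. ∎
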